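\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ACV}{\mathrm{ACV}}
\newcommand{\PG}{\mathrm{PG}}

\title{How Stale Can Congestion Prices Be?\\
Nearly Tight Worst-Case Bounds for Hedge Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Load-based prices can keep the cumulative capacity violation of Hedge agents in a congestion game at $\mathcal{O}(\sqrt n)$ over $n$ rounds, as shown by Tampubolon, Ceribasic and Boche. Their prices react to the load of the preceding round. We determine, up to a logarithmic factor, the best possible guarantee when prices lag $d$ rounds behind the loads or are revised every $d$ rounds. The worst case is taken over networks of every size, with normalized constants, Lipschitz losses and martingale noise. For step size $n^{-1/2}$ and non-negative prices whose expected Euclidean norm is at most a sufficiently large constant, the optimal violation is of order $\sqrt n$ for $d\le n^{1/2}$, of order $d^2/\sqrt n$ for $n^{1/2}\le d\le n^{2/3}$, and of order $\sqrt{nd}$ beyond. The lower bound covers centralized and randomized mechanisms that measure loads exactly but do not know the agents' bundles. It comes from parallel routes with constant losses and history-dependent noise. A resource-centric rule gives the upper bound.
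\end{abstract}

\section{Introduction}

A network operator who cannot instruct its users can still influence them through prices. Tampubolon, Ceribasic and Boche \cite{TCB} studied this for congestion games whose agents learn by Hedge. In their mechanism, each resource adjusts its price from its own load and knows nothing about the agents. With an agents' step size $\gamma$ of order $n^{-1/2}$, the expected aggregated capacity violation over $n$ rounds is $\mathcal{O}(\sqrt n)$, and the expected Euclidean norm of the price vector stays bounded. The network enters these bounds only through a few norms, so they apply equally to very large systems.

This guarantee uses a new measurement and a new price in every round. In practice, meters are read periodically and tariffs are announced in advance, while the users go on learning. We ask how far the guarantee can be improved, both in its rate and in the age of the information it needs.

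\paragraph*{Our Contributions}
Suppose that prices are non-negative, have expected Euclidean norm at most $P\ge10$, and are either delayed by $d$ rounds or revised every $d$ rounds. For $1/n\le\gamma\le1/\sqrt n$, we show that the optimal worst-case violation over the normalized instances defined below is
\begin{equation}\label{eq:rate}
\frac1{\gamma P}+d+\min\bigl\{\gamma d^2,\sqrt{nd}\bigr\},
\end{equation}
up to absolute constants and a factor $\ln(nP)$ in the last term.

The main result is the lower bound. Its first two terms are start-up costs. The last term comes from a game in which the regulator is surprised $n/d$ times: whenever it prices an overloaded route, the traffic moves to another route that it could not have identified. The bound holds for every mechanism that does not know the agents' bundles.

For the upper bound, we add a proportional term to the price rule of \cite{TCB}. The resulting rule is still resource-centric. At $\gamma=n^{-1/2}$ it keeps bounded prices and violation $\mathcal{O}(\sqrt n)$ for all $d\le\sqrt n$. In particular, about $\sqrt n$ price revisions suffice, where \cite{TCB} uses $n$. The lower bound shows that neither the order of the violation nor this range of $d$ can be improved.

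\paragraph*{Relation to prior work}
The closest results are the upper bounds of \cite{TCB} and of its companions \cite{TB19,TB20}, in which prices use current loads. Prices based on outdated information are classical in flow control \cite{LL} and in market dynamics \cite{CFR}. There, demand responds to recent prices, whereas a Hedge agent responds to the sum of all past prices.

In adversarial online learning, delay $d$ leads to regret of order $\sqrt{nd}$ \cite{WO}. At $\gamma=n^{-1/2}$, the rate \eqref{eq:rate} reaches this order, apart from bounded $d$, only from $d=n^{2/3}$ on. A learner that knows its constraints and chooses the allocation itself can have bounded violation \cite{YN}, and this approach extends to delayed feedback \cite{Wang}. Our regulator has neither ability. Arjevani, Shamir and Srebro \cite{ASS} prove a lower bound quadratic in the delay for gradient-span methods. They also find a square-root tolerance to delay for stochastic gradient descent on quadratics. Delayed methods for monotone variational inequalities are studied in \cite{VI}. These results concern general objectives or operators, and they do not supply hard congestion games.

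Our construction adapts the staircase of affine functions of Nemirovsky and Yudin \cite{NY}, its smoothing in \cite{GN}, and the random hiding of directions, as in \cite{WS}. The new difficulty is that Hedge puts positive load on every available route, so exact measurements would expose the whole staircase at once. We conceal these loads by other traffic and by the noise that the model of \cite{TCB} allows.

The form of our price rule is known from augmented primal-dual dynamics \cite{QL} and proportional-integral queue management \cite{Hollot}. Our contribution is its finite-time analysis with stale prices and noisy Hedge agents. It uses the Fenchel coupling, as in \cite{MZ,TCB}, and the standard device of charging delay errors to recent increments \cite{BT}.

\paragraph*{Basic Notions and Notations}
We write $[N]=\{1,\dots,N\}$. The entrywise positive part is $[\cdot]_+$, and $\norm\cdot$ is the Euclidean norm. Rounds are numbered $0,\dots,n-1$, with $n\ge64$ and $d\in[n]$. The symbol $\E_k$ denotes expectation given the history up to and including the loads and prices of round $k$. The letters $c,C$ denote positive absolute constants.

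\section{Setting}

\paragraph*{Congestion Game}
We use the model of \cite{TCB}. Each resource $r$ of a finite set $\mathcal R$ has a capacity $L_r>0$ and a loss function $\ell_r$. Agent $i\in[N]$ has mass $m_i>0$ and bundles $\mathfrak P_i\subseteq2^{\mathcal R}$. She chooses a probability vector $\mu^{(i)}$ on $\mathfrak P_i$. The set of profiles $\mu$ is $\Delta$. Loads, congestion states, bundle losses and bundle prices are
\[
\phi_r(\mu)=\sum_i m_i\sum_{\mathcal P\in\mathfrak P_i:\,r\in\mathcal P}\mu^{(i)}_{\mathcal P},\qquad
\Gamma(\mu)=\phi(\mu)-L,\qquad
\ell^{(i)}_{\mathcal P}(\mu)=\sum_{r\in\mathcal P}\ell_r(\phi_r(\mu)),\qquad
\pi^{(i)}_{\mathcal P}(\lambda)=\sum_{r\in\mathcal P}\lambda_r .
\]

\begin{assum}\label{as:1}
Each $\ell_r$ is convex, non-decreasing, and $1$-Lipschitz on $[0,1]$. Some $\mu\in\Delta$ has $\Gamma(\mu)<0$.
\end{assum}

Let $\mu_*$ minimize the Rosenthal potential $V(\mu)=\sum_r\int_0^{\phi_r(\mu)}\ell_r(y)\,\mathrm dy$ subject to $\Gamma(\mu)\le0$. By convex duality there is a multiplier $\lambda_*\ge0$ with
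\begin{equation}\label{eq:kkt}
V(\mu)-V(\mu_*)+\inn{\lambda_*}{\Gamma(\mu)}\ge0\qquad\text{for all }\mu\in\Delta .
\end{equation}

\begin{assum}[Normalization]\label{as:2}
For all $\mu\in\Delta$ and $\lambda\in\mathbb R^{\mathcal R}$,
\[
\sum_i m_i\norm{\pi^{(i)}(\lambda)}_\infty^2\le\norm\lambda^2,\qquad
\sum_i m_i\norm{\ell^{(i)}(\mu)}_\infty^2\le1,\qquad
\norm{\Gamma(\mu)}\le1 .
\]
Moreover $\sum_im_i\le1$, $\sum_im_i\ln|\mathfrak P_i|\le1$, and $\lambda_*$ can be chosen with $\norm{\lambda_*}\le1$.
\end{assum}

The displayed conditions say that the constants $C_1,C_2,C_3$ of \cite{TCB} equal one. The others normalize the remaining quantities in the bound of \cite{TCB}, with $m_i$ in place of the largest mass. The numbers of agents and resources are unrestricted.

\paragraph*{Performance Measures}
Write $\Gamma(k)=\Gamma(\mu(k))$. Our main measure is the aggregated capacity violation of \cite{TCB}. To check that our rule does not obtain feasibility by overpricing, we also record the aggregated potential gap:
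\[
\ACV(t)=\Bigl\|\Bigl[\sum_{k<t}\Gamma(k)\Bigr]_+\Bigr\|,\qquad
\PG(t)=\sum_{k<t}\bigl(V(\mu(k))-V(\mu_*)\bigr).
\]

\section{Stale Pricing for Congestion Game}

\paragraph*{Population Dynamic}
Let $\Phi(y)_{\mathcal P}=e^{y_{\mathcal P}}/\sum_{\mathcal P'}e^{y_{\mathcal P'}}$. Given price vectors $\Lambda(k)$, the agents start from $Y(0)=0$ and follow
\begin{equation}\label{eq:hedge}
\mu^{(i)}(k)=\Phi(Y^{(i)}(k)),\qquad
Y(k+1)=Y(k)-\gamma\bigl[\ell(\mu(k))+\pi(\Lambda(k))+\xi(k+1)\bigr].
\end{equation}

\begin{assum}\label{as:3}
The noise satisfies $\E_k\xi(k+1)=0$ and $\E_k\norm{\xi(k+1)}_\infty^2\le1$. Its conditional law may depend on the history.
\end{assum}

An \emph{instance} is a game together with a noise law satisfying Assumptions \ref{as:1}--\ref{as:3}. The fixed Lipschitz constant and the conditional form of the moment bound are additions to the hypotheses of \cite{TCB}. We need them for the upper bound, and they only strengthen the lower bound.

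\paragraph*{Stale Mechanisms}
A mechanism posts prices $\Lambda(k)\ge0$. It may know $n,\gamma,d$, the resources, the capacities, the loss functions and the masses. It does not know the sets $\mathfrak P_i$ or the noise law. We call it \emph{$d$-stale} if $\Lambda(k)$ is a function of a random seed and of the exact load vectors of the rounds before $d\lfloor k/d\rfloor$. This includes mechanisms that use only loads at least $d$ rounds old. It also includes mechanisms that revise their prices at multiples of $d$. The timing of \cite{TCB} is $d=1$.

A mechanism has \emph{budget} $P$ if $\E\norm{\Lambda(k)}\le P$ in every round of every instance. We study
\[
\ACV^*=\inf_{\substack{d\text{-stale mechanisms}\\ \text{with budget }P}}\ \sup_{\text{instances}}\ \E[\ACV(n)] .
\]

\paragraph*{Pricing Algorithm}
In Algorithm \ref{alg}, resource $r$ keeps a memory $I_r$ and computes a tentative price $u_r$. The agents see an old tentative price, whose age is $a_r(k)\in[d]$. The ages are deterministic and otherwise arbitrary, so the resources need not be synchronized. The choice $a_r(k)=d$ models delay, and $a_r(k)=1+(k\bmod d)$ models periodic revision. Both choices give $d$-stale mechanisms.

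\begin{algorithm}[ht]
\caption{Resource-centric pricing with stale prices, at resource $r$}\label{alg}
\begin{algorithmic}
\REQUIRE $\rho>0$, $\theta\in(0,1]$
\STATE Set $I_r(0)=0$, and $u_r(k)=0$ for $k<0$
\FOR{$k=0,1,\dots,n-1$}
\STATE The price in force is $\Lambda_r(k)=u_r(k-a_r(k))$
\STATE $u_r(k)\gets[I_r(k)+\rho\,\Gamma_r(k)]_+$
\STATE $I_r(k+1)\gets(1-\theta)I_r(k)+\theta u_r(k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\theta=d=1$ this is the rule of \cite{TCB} with $\alpha=0$ and $\beta=\rho$. For small $\theta$ the memory moves slowly, and the term $\rho\Gamma_r$ damps the oscillation between scores and prices.

\section{Performance Analysis}

We begin with the limit that applies to all mechanisms.

\begin{theorem}\label{thm:lower}
Let $1/n\le\gamma\le1/\sqrt n$ and $P\ge1$. Then
\[
\ACV^*\ge c\left(\frac1{\gamma P}+d+\min\left\{\frac{\gamma d^2}{\ln(nP)},\sqrt{\frac{nd}{\ln(nP)}}\right\}\right).
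\]
The bound holds already for instances with disjoint parallel routes, constant non-negative losses, $\norm{\xi(k)}_\infty\le1$, and a number of resources polynomial in $nP$.
\end{theorem}

\begin{remark}
The last term depends on $P$ only through a logarithm. Raising the budget from a constant to any fixed power of $n$ changes that term by a constant factor.
\end{remark}

Algorithm \ref{alg} comes close to this limit without any communication between resources.

\begin{theorem}\label{thm:upper}
Let $0<\gamma\le1/\sqrt n$. For every instance, all deterministic ages in $[d]$, all $t\le n$ and all $k<n$, Algorithm \ref{alg} satisfies the following.
\begin{enumerate}
\item[(i)] If $D\ge d$, $\theta=1/(32D)$ and $\rho=\theta/\gamma$, then
\[
\E[\ACV(t)]\le C(D+\gamma D^2),\qquad
\E[\PG(t)]\le C\Bigl(\frac1\gamma+\gamma D^2\Bigr),\qquad
\E\norm{\Lambda(k)}\le5+\frac1{2\gamma D}.
\]
\item[(ii)] If $\gamma^2nd\ge1$, $\theta=1$ and $\rho=1/(16\sqrt{nd})$, then $\E[\ACV(t)]$ and $\E[\PG(t)]$ are at most $64\sqrt{nd}$, and $\E\norm{\Lambda(k)}\le5$.
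\end{enumerate}
\end{theorem}

All proofs are in the Appendix. Together, the two theorems give \eqref{eq:rate}.

\begin{corollary}\label{cor}
Let $1/n\le\gamma\le1/\sqrt n$ and $P\ge10$. Then
\[
\ACV^*\le C\Bigl(\frac1{\gamma P}+d+\min\{\gamma d^2,\sqrt{nd}\}\Bigr).
\]
For $\gamma=n^{-1/2}$, the order of $\ACV^*$ is therefore
\[
\begin{array}{lll}
\sqrt n/P+d &\text{if } d\le n^{1/2}, &\text{up to constants},\\[2pt]
d^2/\sqrt n &\text{if } n^{1/2}\le d\le n^{2/3}, &\text{up to a factor }\mathcal O(\ln(nP)),\\[2pt]
\sqrt{nd} &\text{if } n^{2/3}\le d\le n, &\text{up to a factor }\mathcal O(\ln(nP)).
\end{array}
\]
\end{corollary}

With $d=1$, the rate $\sqrt n$ of \cite{TCB} is thus optimal for a constant budget. Bounded violation is possible exactly when the budget is at least of order $\sqrt n$. The term $1/(\gamma P)$ might suggest that faster learners would also help. Because of the noise, they gain at most a logarithmic factor when the budget is constant.

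\begin{proposition}\label{prop}
For every $\gamma>0$ and $P\ge1$, we have $\ACV^*\ge c\bigl(d+\sqrt n/(P\ln(nP))\bigr)$. For $P\ge10$ and $\gamma=\min\{n^{-1/2},1/d\}$, we have $\ACV^*\le C(d+\sqrt n)$.
\end{proposition}

\section{The Hard Example}\label{sec:example}

This section describes the game behind the last term of Theorem \ref{thm:lower}. We assume $\gamma d\ge1$ and $d\le n/2$, since otherwise that term is at most $2d$.

\textbf{Parameter Setting:} Put
\[
K=\lceil n/d\rceil,\qquad Z=\lceil nP\rceil^{14},\qquad h=5\ln Z,\qquad
s=\Bigl\lceil\frac{40Kh^2}{(\gamma d)^2}+h\Bigr\rceil,\qquad m=\frac1{3s},
\]
\[
\kappa_i=\frac{2h}{\gamma d}\ln\frac Ki\quad(1\le i\le K),\qquad \kappa_0=2\kappa_1 .
\]
The numbers $\kappa_i$ decrease to $\kappa_K=0$. We have $j\ln(1+1/j)\ge1/2$ for $j\ge1$, and $\sum_{i=1}^K\ln^2(K/i)\le K\int_0^1\ln^2y\,\mathrm dy=2K$. Hence
\begin{equation}\label{eq:kappa}
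\gamma jd\,(\kappa_j-\kappa_{j+1})\ge h\quad(1\le j<K),\qquad \sum_{i=0}^{K}\kappa_i^2\le s .
\end{equation}

\textbf{Game Setting:} A \emph{route} is a bundle of $s$ resources, and distinct routes are disjoint. The routes form classes $0,\dots,K$. Each class $i<K$ has $Z$ routes, whose resources have capacity $2m/Z$. Class $K$ has $Z^4$ routes, whose resources have capacity $2m/Z^4$. A resource of class $i$ has the constant loss $(\kappa_0-\kappa_i)/s$. A route of class $i$ is thus cheaper by $\kappa_i$ than a route of class $K$.

Each class $i<K$ contains one \emph{secret route} $z_i$. There are three kinds of agents.
\begin{itemize}
\item The \emph{main agent} has mass $m$. She may use $z_0,\dots,z_{K-1}$ and every route of class $K$.
\item For each $i<K$, a \emph{cover agent} of mass $m_{\rm c}=m/K$ may use every route of class $i$.
\item For each $i<K$, a \emph{balancing agent} of mass $m_{\rm b}=(Z-1)m/(Z^4+K)$ may use every route of class $i$ except $z_i$.
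\end{itemize}
The data known to the mechanism do not depend on the secret routes.

\textbf{Performance Evaluation:} We outline the argument here and prove it in Appendix \ref{app:lower}. Call the rounds $jd\le k<(j+1)d$ block $j$. The regulator must move the main agent to class $K$, because the secret routes have almost no capacity. Its budget is too small to price whole classes, so it must first find these routes.

During block $j$ it has not yet found $z_j$. This route then attracts the main agent so strongly that $z_{j+1},z_{j+2},\dots$ carry extremely small loads. The balancing agents hide these loads in round $0$. Afterwards, small changes in the cover agents' scores hide them exactly. The regulator therefore learns at most one new secret route per block. A constant fraction of the main agent's traffic stays on $Ks$ overloaded resources, and the violation is at least of order $n/\sqrt{Ks}$.

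\section{Summary, Discussion, and Future Work}

For Hedge agents with step size $n^{-1/2}$ and a sufficiently large constant budget, prices may be $\sqrt n$ rounds old without affecting the order of the worst-case violation. Beyond that age, the optimal violation grows quadratically in $d$ until it meets $\sqrt{nd}$, up to a logarithmic factor. Centralization, randomization and knowledge of the losses improve on a resource-centric rule by at most that factor.

The lower bound concerns guarantees that are uniform in the size of the network. It uses non-negative prices, the Euclidean budget, and noise that depends on the history. We do not claim it for a fixed small network, for a separate cap on each price, or for revision times that the mechanism chooses. It remains open whether its last term holds with independent noise, and whether the logarithm can be removed.

\appendix

\subsection{Additional Notations}
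For vectors indexed by agents and bundles, put
\[
\inn yx_m=\sum_im_i\inn{y^{(i)}}{x^{(i)}},\qquad \norm x_m^2=\sum_im_i\norm{x^{(i)}}_1^2 .
\]
Extend $\phi$ linearly. Then $\inn{\pi(\lambda)}x_m=\inn\lambda{\phi(x)}$, and the derivative of $V$ at $\mu$ in direction $x$ is $\inn{\ell(\mu)}x_m$. Assumption \ref{as:2} gives
\begin{equation}\label{eq:norms}
\norm{\phi(x)}\le\norm x_m,\qquad|\inn{\ell(\mu)}x_m|\le\norm x_m .
\end{equation}
We omit the argument $k$ where possible, and write $\ell=\ell(\mu(k))$ and $V_*=V(\mu_*)$. Let $\tilde Y=Y-\gamma[\ell+\pi(\Lambda)]$ be the scores after the noise-free part of a step, and let $\tilde\mu$ be the corresponding profile. Define
\[
x=\tilde\mu-\mu(k),\qquad\zeta=\mu(k+1)-\tilde\mu,\qquad J=-\gamma\inn{\ell+\pi(\Lambda)}x_m,\qquad
F(k)=\sum_im_i\,\mathrm{KL}\bigl(\mu_*^{(i)}\,\big\|\,\mu^{(i)}(k)\bigr).
\]
Then $F\ge0$ and $F(0)\le1$. For any process $U$, we write $\mathsf DU=\E_kU(k+1)-U(k)$.

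\subsection{Auxiliary Statements}

\begin{lemma}\label{lem:step}
For any non-negative prices,
\begin{gather}
\norm x_m^2\le J\le\gamma^2(1+\norm\Lambda)^2,\qquad
\E_k\norm\zeta_m^2\le\gamma^2,\qquad\norm{\E_k\zeta}_m\le\gamma^2,\label{eq:step}\\
\mathsf DF\le-\gamma\bigl[V(\mu)-V_*+\inn\Lambda\Gamma\bigr]+J+\gamma^2/2.\label{eq:F}
\end{gather}
\end{lemma}

\begin{IEEEproof}
The quantity $\inn{y'-y}{\Phi(y')-\Phi(y)}$ is the sum of the two relative entropies between $\Phi(y)$ and $\Phi(y')$. By Pinsker's inequality it is at least $\norm{\Phi(y')-\Phi(y)}_1^2$. This gives $\norm x_m^2\le J$, and then \eqref{eq:norms} gives the upper bound on $J$. It also gives $\norm{\Phi(y')-\Phi(y)}_1\le\norm{y'-y}_\infty$, which bounds $\E_k\norm\zeta_m^2$.

The second derivative of $\Phi$ in direction $v$ has entries $\Phi_{\mathcal P}\bigl((v_{\mathcal P}-\bar v)^2-\operatorname{Var}v\bigr)$, with mean and variance taken under $\Phi$. Its $1$-norm is at most $2\norm v_\infty^2$. The first-order Taylor remainder of $\Phi$ thus has $1$-norm at most $\norm v_\infty^2$. Apply this with $v=-\gamma\xi^{(i)}(k+1)$. The linear term has conditional mean zero, so $\norm{\E_k\zeta}_m\le\gamma^2$.

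As a function of the scores, $F$ is convex. Its gradient with respect to $\inn\cdot\cdot_m$ is $\mu-\mu_*$, and its second derivative in direction $v$ is at most $\sum_im_i\norm{v^{(i)}}_\infty^2$. The noise therefore adds at most $\gamma^2/2$ in conditional expectation. By convexity, the noise-free part adds at most
\[
\inn{\tilde Y-Y}{\tilde\mu-\mu_*}_m=J-\gamma\inn{\ell+\pi(\Lambda)}{\mu-\mu_*}_m .
\]
Finally, $\inn\ell{\mu-\mu_*}_m\ge V(\mu)-V_*$, and $\inn{\pi(\Lambda)}{\mu-\mu_*}_m=\inn\Lambda{\Gamma-\Gamma(\mu_*)}\ge\inn\Lambda\Gamma$.
\end{IEEEproof}

\begin{lemma}\label{lem:start}
For every $\gamma>0$ and $P\ge1$, we have $\ACV^*\ge\frac1{60}\min\{n,\,d+1/(\gamma P)\}$.
\end{lemma}

\begin{IEEEproof}
Let $T$ be this minimum, and let $M=\lceil\max\{60n,(\gamma dP)^2\}\rceil$. Take resources $0,\dots,M$ with zero losses, $L_0=3/4$, and $L_r=1/M$ for $r\ge1$. One agent of mass $1/2$ has the bundles $\{0\}$ and $\{z\}$, where $z$ is uniform in $[M]$. There is no noise. Each such game is an instance, with $\lambda_*=0$.

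Put $p(k)=\gamma\sum_{\tau<k}\Lambda_z(\tau)$. Since $\Lambda_0\ge0$, the load on $z$ is at least $e^{-p(k)}/4$. For $\tau<d$ the prices are independent of $z$, so $\E\Lambda_z(\tau)\le P/\sqrt M$. For later rounds, $\E\Lambda_z(\tau)\le P$. Thus $\E p(k)\le2$ whenever $k\le d+1/(\gamma P)$. By Jensen's inequality, the expected load on $z$ is at least $e^{-2}/4>1/30$ in at least $T$ rounds. Hence some $z$ has $\E[\ACV(n)]\ge T/30-n/M\ge T/60$.
\end{IEEEproof}

\subsection{Proof of the main result}\label{app:lower}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Since $d+1/(\gamma P)\le2n$, Lemma \ref{lem:start} gives the first two terms. It remains to prove the last term for $\gamma d\ge1$ and $d\le n/2$. We use the game of Section \ref{sec:example}, with the secret routes drawn independently and uniformly from their classes. Fix a $d$-stale mechanism with budget $P$.

\emph{Step 1: The game satisfies Assumptions \ref{as:1} and \ref{as:2}.}
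The total mass is at most $3m=1/s$. A route has price at most $\sqrt s\norm\lambda$ in absolute value, and loss at most $\kappa_0\le\sqrt s$. Every agent has at most $Z^4+K\le e^h\le e^s$ bundles. Also, $\norm\phi^2\le s(3m)^2=1/s$ and $\norm L^2=4sm^2(K/Z+Z^{-4})\le1/s$. Both vectors are non-negative, so $\norm\Gamma^2\le2/s\le1$.

Spread the cover and balancing agents uniformly over the non-secret routes of their classes. As $K\ge2$, these routes carry at most $m/(Z-1)<2m/Z$. Spreading the main agent uniformly over class $K$ now gives a strictly feasible profile.

Modify this profile so that the main agent puts $2m/Z$ on each secret route and spreads the rest uniformly over class $K$. Price each resource of $z_i$ at $\kappa_i/s$, and all other resources at zero. The profile is feasible, all priced resources are saturated, and every agent uses only routes of minimal loss plus price. These are the optimality conditions for $\mu_*$ and $\lambda_*$. By \eqref{eq:kappa}, $\norm{\lambda_*}^2=\sum_i\kappa_i^2/s\le1$.

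\emph{Step 2: Few routes can be expensive.}
Let $\eta=1/(4n)$, and let $\pi_z(k)$ be the price of route $z$ in round $k$. Since $\sum_z\pi_z(k)^2\le s\norm{\Lambda(k)}^2$, a price vector of norm at most $8nP$ charges more than $\eta$ on at most $Z_0=s(8nP/\eta)^2$ routes. We have $K\le n$ and $s\le42nh^2$. With $X=\lceil nP\rceil\ge64$, we also have $h^2=(70\ln X)^2\le X^3$. Therefore
\begin{equation}\label{eq:Z}
8KnZ_0\le344064\,n^7P^2h^2\le X^4X^7X^3=Z .
\end{equation}

\emph{Step 3: A reference run.}
For a given price history, put $p_z(k)=\gamma\sum_{\tau<k}\pi_z(\tau)$. Let $q_z(k)$ be $e^{-p_z(k)}$ divided by the sum of these numbers over the class of $z$. For $i<K$, put
\[
\omega_i(k)=\exp\Bigl(\gamma k\kappa_i-\gamma\sum_{(i+1)d\le\tau<k}\pi_{z_i}(\tau)\Bigr).
\]
The \emph{reference loads} of round $k$ are defined in two stages.

First, the main agent splits her mass in proportion to the weights $\omega_i(k)$ on the routes $z_i$ and $e^{-p_z(k)}$ on the routes of class $K$. Let $f_i(k)$ be her load on $z_i$. Every other agent splits her mass over her routes in proportion to $e^{-p_z(k)}$.

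Second, call a class $i<K$ \emph{concealed} in round $k$ if $k<id$. Redistribute the load of each concealed class so that its route $z$ carries
\begin{equation}\label{eq:ref}
\bigl(m_{\rm c}+m_{\rm b}+f_i(k)\bigr)\,q_z(k).
\end{equation}

The \emph{reference run} is obtained by feeding these loads to the mechanism. Fix its seed. For $k<id$, the formula for the reference loads does not involve $z_i,\dots,z_{K-1}$. By induction on $k$, the loads of the reference run before round $id$ depend only on $z_0,\dots,z_{i-1}$. The mechanism is $d$-stale, so the same holds for its prices before round $(i+1)d$.

Call the reference run \emph{bad} if, for some $i<K$ and $k<\min\{(i+1)d,n\}$, both $\norm{\Lambda(k)}\le8nP$ and $\pi_{z_i}(k)>\eta$. For these pairs $(i,k)$, the route $z_i$ is uniform and independent of $\Lambda(k)$. By \eqref{eq:Z}, the run is bad with probability at most $KnZ_0/Z\le1/8$.

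\emph{Step 4: The noise.}
We evaluate the quantities of Step 3 on the prices of the actual run. If class $i$ is concealed in round $k$, write $q=q_{z_i}(k)$ and define $q'$ and $b_i(k)$ by
\begin{equation}\label{eq:b}
m_{\rm c}q'+f_i(k)=\bigl(m_{\rm c}+m_{\rm b}+f_i(k)\bigr)q,\qquad
b_i(k)=\ln\frac q{1-q}-\ln\frac{q'}{1-q'} .
\end{equation}
Otherwise put $b_i(k)=0$. In round $0$ we have $q=1/Z$ and $m_{\rm b}=(Z-1)f_i(0)$. Hence $b_i(0)=0$ for all $i$.

Let $\delta(k)$ have the following entries, with all others zero:
\[
-\pi_{z_i}(k)\,\one\{k<(i+1)d\}\ \text{ for the main agent on }z_i,\qquad
\frac{b_i(k+1)-b_i(k)}\gamma\ \text{ for cover agent $i$ on }z_i .
\]
If an entry is undefined or exceeds $\eta$ in absolute value, replace $\delta(k)$ by $0$. For fixed secret routes, $\delta(k)$ is a function of $\Lambda(0),\dots,\Lambda(k)$. Using independent coins, set
\[
\xi(k+1)=\begin{cases}\delta(k)&\text{with probability }1-\eta,\\ -\delta(k)(1-\eta)/\eta&\text{with probability }\eta.\end{cases}
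\]
This noise has conditional mean zero and is bounded by $1$. Every choice of secret routes therefore gives an instance.

\emph{Step 5: The actual run follows the reference run.}
Give both runs the same seed and the same secret routes. Let $\mathcal E$ be the event that
\begin{itemize}
\item every coin selects the first case,
\item all actual price vectors have norm at most $8nP$, and
\item the reference run is not bad.
\end{itemize}
By the union bound, Markov's inequality and Step 3, $\mathbb P(\mathcal E)\ge1-\frac14-\frac18-\frac18=\frac12$.

We claim that on $\mathcal E$ the following holds for each $k<n$, up to a common shift of each agent's scores. The main agent has score $\ln\omega_i(k)$ on $z_i$. Cover agent $i$ has score $-p_{z_i}(k)-b_i(k)$ on $z_i$. Every remaining score on a route $z$ is $-p_z(k)$.

These scores produce the reference loads. This is immediate for classes that are not concealed. In a concealed class, the cover agent puts the fraction $q'$ on $z_i$, so by \eqref{eq:b} the load on $z_i$ is \eqref{eq:ref}. The remaining load of the class is spread in proportion to $e^{-p_z(k)}$. Thus \eqref{eq:ref} holds on its other routes as well.

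The claim is true in round $0$. Suppose that it holds in rounds $0,\dots,k-1$. Then the two runs have the same prices in these rounds. By \eqref{eq:hedge}, the claim follows for round $k$ once we show that $\delta(k-1)$ is not replaced by zero. The main agent's entries are at most $\eta$ in absolute value, because the reference run is not bad.

For the cover agents, we bound $b_i(k)$ for a concealed class $i$. At most $nZ_0\le Z/16$ routes have been priced above $\eta$ so far, and $z_i$ is not among them. Every route outside this set has $e^{-p_z(k)}\ge e^{-1/4}$. So the sum of $e^{-p_z(k)}$ over any class lies between half the size of the class and its size. In particular,
\[
1/(2Z)\le q\le1/2 .
\]
Next, $f_i(k)\le m/Z^2$. Indeed, if $k<d$, put $y=e^{\gamma k\kappa_1}$. Then $\omega_i(k)\le y$ and $\omega_0(k)=y^2$, so
\[
f_i(k)/m\le y/(y^2+Z^4/2)\le Z^{-2}.
\]
If instead $k$ lies in block $j\ge1$, then $i>j$, and \eqref{eq:kappa} gives
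\[
f_i(k)/m\le\omega_i(k)/\omega_j(k)=e^{-\gamma k(\kappa_j-\kappa_i)}\le e^{-h}\le Z^{-2}.
\]
Since also $m_{\rm b}\le m/Z$, equation \eqref{eq:b} yields
\[
\Bigl|\frac{1-q'}{1-q}-1\Bigr|\le\Bigl|\frac{q'}q-1\Bigr|
=\frac{|m_{\rm b}-f_i(k)(1/q-1)|}{m_{\rm c}}\le\frac{2K}Z .
\]
Thus $q'\in(0,1)$ and $|b_i(k)|\le8K/Z$. The same bound holds for $b_i(k-1)$. The cover agents' entries of $\delta(k-1)$ are therefore at most $16K/(\gamma Z)\le16n^2/Z\le\eta$ in absolute value. This proves the claim.

\emph{Step 6: The violation.}
Suppose that $\mathcal E$ occurs. In a round $k$ of block $j\ge1$, \eqref{eq:kappa} gives $\omega_j(k)\ge e^h=Z^5$. Class $K$ has total weight at most $Z^4$. So the main agent puts at least $m/2$ on the secret routes in each of these $n-d\ge n/2$ rounds.

The total capacity of the secret routes over the horizon is $2mKn/Z\le mn/8$. Their $Ks$ resources hence have total signed violation at least $s(mn/4-mn/8)=n/24$. By Cauchy--Schwarz, $\ACV(n)\ge n/(24\sqrt{Ks})$ on $\mathcal E$. Some choice of secret routes thus has
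\[
\E[\ACV(n)]\ge\frac n{48\sqrt{Ks}} .
\]
Finally, $K\le2n/d$ implies $Ks\le160n^2h^2/(\gamma^2d^4)+4hn/d$. The bound is therefore at least $c\min\{\gamma d^2/h,\sqrt{nd/h}\}$, and $h=\mathcal O(\ln(nP))$.
\end{IEEEproof}

\subsection{Proof of the upper bound}

Put $S=I+\rho\Gamma$, with $S(k)=0$ for $k<0$. Then $u=[S]_+$, and we use this formula also for $k=n$. Define
\[
\sigma=[-S]_+/\rho\ge0,\qquad g=(u-I)/\rho=\Gamma+\sigma .
\]
We have $I\ge0$, $I(k+1)=I(k)+\theta\rho g(k)$ and $\Gamma\le g$. Consequently,
\begin{equation}\label{eq:acvI}
\sum_{k<t}g(k)=\frac{I(t)}{\theta\rho},\qquad\ACV(t)\le\frac{\norm{I(t)}}{\theta\rho}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}(i)]
Here $\gamma\rho=\theta$, $d\theta\le1/32$, $\gamma\le1/8$ and $\gamma^2n\le1$. Define
\[
w_r(k)=\frac{S_r(k)-S_r(k-a_r(k))}\rho,\qquad
v(k)=\frac{S(k+1)-S(k)}\rho=\theta g+\phi(x+\zeta).
\]
The vector $w$ controls the errors caused by staleness:
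\begin{equation}\label{eq:stale}
\norm{\Lambda-u}\le\rho\norm w,\qquad\inn\Lambda\sigma\le\rho\norm w^2/4 .
\end{equation}
For the second inequality, note that $\Lambda_r+\rho\sigma_r=\rho|w_r|$ whenever $\Lambda_r$ and $\sigma_r$ are both positive.

\emph{Step 1: Three energies.}
Let $A=\inn{u-\lambda_*}g$ and $R=V(\mu)-V_*+\inn{\lambda_*}g$. By \eqref{eq:kkt} and $g\ge\Gamma$, we have $R\ge0$. Besides $F$, we use
\[
G=\frac{\norm{I-\lambda_*}^2}{2\rho^2},\qquad
W=\frac R\rho+\frac{\norm{u-\lambda_*}^2}{2\rho^2}
=\frac{V(\mu)-V_*}\rho+\frac{\norm u^2-2\inn{\lambda_*}I+\norm{\lambda_*}^2}{2\rho^2}.
\]
The bracket in \eqref{eq:F} equals $R+A+\inn{\Lambda-u}g-\inn\Lambda\sigma$. By \eqref{eq:stale},
\begin{equation}\label{eq:dF}
\mathsf DF\le-\gamma R-\gamma A+\theta\norm w\norm g+\tfrac\theta4\norm w^2+J+\tfrac12\gamma^2 .
\end{equation}
Expanding the square and using $I=u-\rho g$ gives
\begin{equation}\label{eq:dG}
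\mathsf DG=\gamma A-\theta\norm g^2+\tfrac12\theta^2\norm g^2 .
\end{equation}
For $W$ we use its second expression. The losses are $1$-Lipschitz, and $\frac12\norm{[S]_+}^2$ has the $1$-Lipschitz gradient $[S]_+$. Hence
\[
\rho\bigl(W(k+1)-W(k)\bigr)\le\theta A+\inn{\ell+\pi(u)}{x+\zeta}_m+\tfrac12\norm{\phi(x+\zeta)}^2+\tfrac\rho2\norm v^2 .
\]
By \eqref{eq:norms}, \eqref{eq:step} and \eqref{eq:stale},
\begin{align*}
\inn{\ell+\pi(u)}x_m&\le-J/\gamma+\rho\norm w\sqrt J,&
\E_k\inn{\ell+\pi(u)}\zeta_m&\le\gamma^2(1+\norm u),\\
\tfrac12\E_k\norm{\phi(x+\zeta)}^2&\le J+\gamma^2,&
\E_k\norm v^2&\le3(\theta^2\norm g^2+J+\gamma^2).
\end{align*}
It follows that
\begin{equation}\label{eq:dW}
\mathsf DW\le\gamma A-\frac{1-\gamma}\theta J+\norm w\sqrt J+\tfrac32(\theta^2\norm g^2+J+\gamma^2)+\frac{\gamma^2}\rho(2+\norm u).
\end{equation}

Let $H=2F+G+W$ and $\nu=\sqrt J/\theta$. The terms containing $A$ in \eqref{eq:dF}--\eqref{eq:dW} cancel in $\mathsf DH$. We obtain
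\begin{align*}
\mathsf DH\le{}&-2\gamma R+\tfrac52\gamma^2+\frac{\gamma^2}\rho(2+\norm u)\\
&+\theta\Bigl[-(1-2\theta)\norm g^2-(1-\gamma-\tfrac72\theta)\nu^2+2\norm w\norm g+\norm w\nu+\tfrac12\norm w^2\Bigr].
\end{align*}
Both $1-2\theta$ and $1-\gamma-\frac72\theta$ are at least $3/4$. Also, $2\norm w\norm g\le\frac14\norm g^2+4\norm w^2$ and $\norm w\nu\le\frac14\nu^2+\norm w^2$. With $\Psi=\norm g^2+\nu^2$, this gives
\begin{equation}\label{eq:dH}
\mathsf DH\le-2\gamma R-\tfrac\theta2\Psi+6\theta\norm w^2+3\gamma^2+\frac{\gamma^2}\rho(2+\norm u).
\end{equation}

\emph{Step 2: The cost of staleness.}
Since $S(0)=\rho\Gamma(0)$,
\[
w_r(k)=\Gamma_r(0)\,\one\{k<a_r(k)\}+\sum_{\tau=\max\{0,k-a_r(k)\}}^{k-1}v_r(\tau).
\]
Split $v(\tau)$ into $\E_\tau v(\tau)$ and a martingale difference. By \eqref{eq:step}, the first part has squared norm at most $3\theta^2\Psi(\tau)+3\gamma^4$. The second has expected squared norm at most $\gamma^2$.

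In each coordinate, apply Cauchy--Schwarz to the sum of the first parts. The second parts are orthogonal, and their range of summation is deterministic. Summing over $r$ and using $d\gamma^2\le1$, we get
\begin{equation}\label{eq:w}
\E\norm{w(k)}^2\le3\cdot\one\{k<d\}+12d\gamma^2+9d\theta^2\sum_{\tau=\max\{0,k-d\}}^{k-1}\E\Psi(\tau).
\end{equation}
For $t\le n$, this implies
\begin{equation}\label{eq:wsum}
6\theta\sum_{k<t}\E\norm{w(k)}^2\le90d\theta+54d^2\theta^3\sum_{k<t}\E\Psi(k)\le3+\frac\theta4\sum_{k<t}\E\Psi(k).
\end{equation}

\emph{Step 3: Conclusion.}
Let $B^2=\max_{t\le n}\E\bigl[\norm{I(t)-\lambda_*}^2+\norm{u(t)-\lambda_*}^2\bigr]$. This is finite because $\Gamma$ is bounded. We have $V(\mu(0))-V_*\le2$ by \eqref{eq:norms}, and $\norm{u(0)}\le\rho$. Hence $H(0)\le3+2/\rho+1/\rho^2$. Sum \eqref{eq:dH}, and use \eqref{eq:wsum} and $\E\norm u\le1+B$:
\begin{equation}\label{eq:master}
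\E H(t)+2\gamma\sum_{k<t}\E R(k)+\frac\theta4\sum_{k<t}\E\Psi(k)\le9+\frac{5+B}\rho+\frac1{\rho^2}.
\end{equation}
Since $2\rho^2H\ge\norm{I-\lambda_*}^2+\norm{u-\lambda_*}^2$, we get $B^2\le18\rho^2+10\rho+2\rho B+2$. Thus $B\le6\rho+2$, and the right side of \eqref{eq:master} is at most $(4+1/\rho)^2$.

In particular, $\E\norm{I(t)}$ and $\E\norm{u(t)}$ are at most $6\rho+3$. By \eqref{eq:acvI},
\[
\E[\ACV(t)]\le6/\theta+3\gamma/\theta^2=192D+3072\gamma D^2 .
\]
Also by \eqref{eq:acvI}, $\sum_{k<t}\inn{\lambda_*}{g(k)}\ge0$, so $\PG(t)\le\sum_{k<t}R(k)$. Hence
\[
\E[\PG(t)]\le(4+1/\rho)^2/(2\gamma)\le16/\gamma+1024\gamma D^2 .
\]
Finally, \eqref{eq:w} and \eqref{eq:master} give $\E\norm{w(k)}^2\le15+36d\theta(4+1/\rho)^2\le4(4+1/\rho)^2$. By \eqref{eq:stale},
\[
\E\norm{\Lambda(k)}\le(6\rho+3)+(8\rho+2)\le5+1/(2\gamma D).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}(ii)]
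Now $I(k+1)=[I(k)+\rho\Gamma(k)]_+$ and $\Lambda_r(k)=I_r(k+1-a_r(k))$, where $I$ is zero at negative times. Each entry of $|\Lambda(k)-I(k)|$ is at most $\rho$ times the sum of $|\Gamma_r|$ over the preceding $d-1$ rounds. Hence $\norm{\Lambda-I}\le\rho(d-1)\le1$.

For every $\lambda\ge0$, we have $\norm{I(k+1)-\lambda}^2\le\norm{I-\lambda}^2+2\rho\inn{I-\lambda}\Gamma+\rho^2$. Moreover, $(1+\norm\Lambda)^2\le2\norm{I-\lambda_*}^2+18$. Lemma \ref{lem:step} therefore gives
\begin{equation}\label{eq:slow}
\mathsf D\Bigl[\frac{2\rho}\gamma F+\norm{I-\lambda}^2\Bigr]
\le-2\rho\bigl[V(\mu)-V_*+\inn\lambda\Gamma\bigr]+2\rho^2d+2\rho\gamma\bigl(2\norm{I-\lambda_*}^2+19\bigr).
\end{equation}
The parameters satisfy $2\rho\gamma n\le2\rho/\gamma\le1/8$ and $2\rho^2dn=1/128$.

Let $B^2=\max_{t\le n}\E\norm{I(t)-\lambda_*}^2$. Sum \eqref{eq:slow} with $\lambda=\lambda_*$ and use \eqref{eq:kkt}. This yields
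\[
B^2\le1+\tfrac18+\tfrac1{128}+\tfrac18(2B^2+19),
\]
so $B\le3$. Thus $\E\norm I\le4$ and $\E\norm\Lambda\le5$, and \eqref{eq:acvI} gives $\E[\ACV(t)]\le4/\rho=64\sqrt{nd}$. Summing \eqref{eq:slow} with $\lambda=0$ gives $2\rho\,\E[\PG(t)]\le5$, which implies the remaining bound.
\end{IEEEproof}

\subsection{Proof of consequences of the main result}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
Take $a_r(k)=d$. If $\gamma d^2\le\sqrt{nd}$, apply Theorem \ref{thm:upper}(i) with $D=\max\{d,1/(\gamma P)\}$. The expected price norm is at most $5+P/2\le P$, and $\gamma D^2\le\gamma d^2+1/(\gamma P)$. Otherwise $\gamma^2nd>n^2/d^2\ge1$, and Theorem \ref{thm:upper}(ii) applies.

For $\gamma=n^{-1/2}$, we have $\gamma d^2\le d$ exactly when $d\le n^{1/2}$, and $\gamma d^2\le\sqrt{nd}$ exactly when $d\le n^{2/3}$. Comparison with Theorem \ref{thm:lower} gives the three cases.
\end{IEEEproof}

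\begin{IEEEproof}[Proof of Proposition \ref{prop}]
The upper bound follows from Corollary \ref{cor}, and the term $d$ of the lower bound from Lemma \ref{lem:start}.

For the other term, let $M=\lceil96nP^2\rceil$. Take resources $0,\dots,M$ with zero losses, and one agent of mass $m=1/\ln(M+1)$ whose bundles are all singletons. Put $L_0=3/4$ and $L_r=m/(8M)$ for $r\ge1$. The noise is zero on bundle $\{0\}$ and consists of independent uniform signs on the other bundles. This is an instance with $\lambda_*=0$.

Fix $1\le k<n$, and let $U_r=-\sum_{\tau=1}^k\xi_r(\tau)$ for $r\in[M]$. The variable $\norm{[U]_+}^2$ has mean $Mk/2$ and variance at most $3Mk^2/2$. By Chebyshev's inequality, it exceeds $Mk/4>(4kP)^2$ with probability at least $1-24/M\ge3/4$. By Markov's inequality, $\norm{\sum_{\tau<k}\Lambda(\tau)}\le4kP$ with probability at least $3/4$.

When both events occur, some $r\ge1$ has $U_r>\sum_{\tau<k}\Lambda_r(\tau)$ and hence a positive score. The score of bundle $\{0\}$ is at most zero, so the resources $[M]$ then carry at least $m/2$. Their expected total load is thus at least $m/4$ in round $k$, and the same is true in round $0$. Their total capacity is $m/8$. By Cauchy--Schwarz,
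\[
\E[\ACV(n)]\ge\frac{mn}{8\sqrt M}\ge\frac{c\sqrt n}{P\ln(nP)} .
\]
\end{IEEEproof}

\end{document}
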